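# Hinged Errors: A Short Proof of Gap-Dependent Regret for Risk-Sensitive Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the logarithmic regret bounds that Fei and Xu (2022) state for the algorithms RSVI2 and RSQ2 under the entropic risk measure. We pass the estimation errors through a convex hinge function, after which the sub-optimality gaps are controlled by a telescoping sum. One inequality serves both algorithms, and the only external result used is Hoeffding's inequality. The proof improves both bounds by a factor of the horizon and removes a logarithm for RSVI2. We treat RSVI2 exactly as published. For RSQ2 we correct two lines of the published pseudocode, and we prove that the stated bound is false if either line is left unchanged.

## 1 Introduction

In risk-sensitive reinforcement learning (RL) with the entropic risk measure, an agent seeks a policy $\pi$ that maximizes

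$$V^\pi=\frac1\beta\log \mathbb E_\pi e^{\beta R}.$$

Here $R$ is the total reward of an episode. The agent is risk-seeking if $\beta>0$ and risk-averse if $\beta<0$.

Consider $K$ episodes of a Markov decision process (MDP) with $S$ states, $A$ actions and horizon $H$, and put

$$L:=\frac{e^{|\beta|H}-1}{|\beta|}.$$

Fei and Xu (2022) introduced *cascaded gaps* for this problem. In terms of the smallest nonzero gap $\Delta_{\min}$, their main results assert that, with probability at least $1-\delta$, the regret satisfies

$$\mathcal R(K)\lesssim
\begin{cases}
\dfrac{L^2H^3S^2A}{\Delta_{\min}}\log^2(HSAK/\delta)&\text{for RSVI2},\\[2ex]
\dfrac{L^2H^4SA}{\Delta_{\min}}\log(HSAK/\delta)&\text{for RSQ2}.
\end{cases}\tag{1}$$

They also give the corresponding bounds in expectation. Their argument combines Freedman's inequality, a dyadic peeling of the regret, a second peeling of the gaps, and a separate counting lemma for each algorithm. It imports optimism from Fei et al. (2021).

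We show that convexity can replace the peeling and the counting. At a visited state, the estimation error *plus* the gap is at most a confidence width plus an average of errors at the next step. We apply a hinge $x\mapsto(x-\theta)_+$ to this inequality. Half of the gap survives on the left, Jensen's inequality moves the hinge inside the average on the right, and small widths vanish. The errors then cancel in the sum over steps.

**Contributions.**

1. We prove both upper bounds from one elementary inequality (Fact 2), for both signs of $\beta$ at once. All required properties of the algorithms, including optimism, are proved here.
2. The resulting bounds improve (1) by a factor of $H\log(HSAK/\delta)$ for RSVI2 and by a factor of $H$ for RSQ2.
3. We show that the published initialization and truncation of RSQ2 each invalidate (1). Our theorem concerns RSQ2 with these two lines corrected.

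For completeness, we also derive both lower bounds of Fei and Xu (2022) in one calculation, using their method.

**Notation.** Let $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants. Throughout, $\delta\in(0,1]$ and $\vartheta:=\log(2HSAK/\delta)\ge\log 2$.

## 2 Related Works

The study of MDPs with exponential utility goes back to Howard and Matheson (1972), and regret analysis began with Fei et al. (2020). Fei et al. (2021) designed RSVI2 and RSQ2. We borrow their use of the exponential Bellman equation and their observation that the bonus offsets the weight $e^{\beta(h-1)}$. Liang and Luo (2023) give gap-dependent bounds for Lipschitz dynamic risk measures, with different algorithms and gaps.

In risk-neutral RL there are two main approaches. The first counts the episodes with a large error or a sub-optimal action, through peeling or recursively defined weights (Yang et al., 2021; He et al., 2021; Zhang et al., 2025, 2026b). Fei and Xu (2022) take this route.

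The second approach, which is the closest to ours, is the clipping method of Simchowitz and Jamieson (2019). The idea of discarding widths below $\Delta_{\min}/(2H)$ is theirs. Cao and Krishnamurthy (2020) and Xu et al. (2021) bring clipping to model-free algorithms. The clip $x\,\mathbb I\{x\ge\theta\}$ is not convex, and clipping at optimal actions has been justified through auxiliary half-clipped value functions (Simchowitz and Jamieson, 2019; Xu et al., 2021) or by stopping at the first mistake of an episode (Dann et al., 2021). Zhang et al. (2026a) also use that stopping time. The convex hinge needs neither device. It also applies to any average, whether over next states or over past episodes.

Our Lemma 1 is the usual optimism argument, which for Q-learning is due to Jin et al. (2018). Zhang et al. (2025) observed that storing truncated estimates invalidates a step in the analysis of Xu et al. (2021). We show that for RSQ2 it invalidates the regret bound itself.

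## 3 Preliminaries

### 3.1 Episodic MDPs

The MDP has state space $\mathcal S$, action space $\mathcal A$, kernels $P_h(\cdot\mid s,a)$ and deterministic rewards $r_h(s,a)\in[0,1]$ for $h\in[H]$. We write $[P_hf](s,a)=\sum_{s'}P_h(s'\mid s,a)f(s')$.

Episode $k$ starts at a fixed state $s_1$, follows a deterministic policy $\pi^k$, and visits the pairs $(s_h^k,a_h^k)$. Let $N_h^k(s,a)$ count the visits to $(s,a)$ at step $h$ before episode $k$. Let $\mathbb E_k$ denote expectation given $\pi^k$ and all earlier episodes.

### 3.2 Risk-Sensitive RL and Cascaded Gaps

The values of a policy $\pi$ are determined by $V^\pi_{H+1}=0$ and

$$e^{\beta Q_h^\pi(s,a)}=e^{\beta r_h(s,a)}\,[P_he^{\beta V^\pi_{h+1}}](s,a),\qquad V_h^\pi(s)=Q_h^\pi(s,\pi_h(s)).\tag{2}$$

They lie in $[0,H-h+1]$. An optimal policy has values $Q_h^*$ and $V_h^*=\max_aQ_h^*(\cdot,a)\ge V_h^\pi$. The regret is

$$\mathcal R(K)=\sum_{k\in[K]}(V_1^*-V_1^{\pi^k})(s_1).$$

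Let $\psi_\beta=1/\beta$ if $\beta>0$ and $\psi_\beta=e^{-\beta H}/\beta$ if $\beta<0$. For a sequence $\tau$ of $h-1$ state-action pairs with total reward $R(\tau)\in[0,h-1]$, the cascaded gap is

$$\Delta_h(s,a;\tau)=\psi_\beta\,e^{\beta R(\tau)}\big[e^{\beta V_h^*(s)}-e^{\beta Q_h^*(s,a)}\big]\ge0 .$$

Its smallest nonzero value over all $(h,s,a,\tau)$ is $\Delta_{\min}$. We assume that some gap is nonzero, since otherwise there is no regret. In particular $A\ge2$.

## 4 Hinged Errors

### 4.1 Rescaling the Values

A change of scale removes both the trajectory $\tau$ and the sign of $\beta$ from the analysis. With $m=\max\{1,e^\beta\}$, define

$$u_h(x)=\psi_\beta\,m^{h-1}(e^{\beta x}-1),\qquad L_h=u_h(H-h+1).$$

For either sign of $\beta$, the map $u_h$ is increasing, $u_h(0)=0$, $L_h\le L$, and $u_1'\ge1$ on $[0,H]$. For $r\in[0,1]$, direct expansion gives

$$u_h(r+x)=u_h(r)+\gamma\,u_{h+1}(x),\qquad \gamma:=e^{\beta r}/m\in(0,1].\tag{3}$$

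Lower-case letters denote rescaled values: $v_h=u_h(V_h)$ and $q_h=u_h(Q_h)$, with any superscript. Since $u_h(x)$ is affine in $e^{\beta x}$, equation (2) becomes

$$q_h^\pi(s,a)=[P_hu_h(r+V_{h+1}^\pi)](s,a)=u_h(r)+\gamma\,[P_hv^\pi_{h+1}](s,a),\qquad r=r_h(s,a).\tag{4}$$

The rescaled gap is $g_h(s,a):=v_h^*(s)-q_h^*(s,a)$.

**Fact 1.** *Every $g_h(s,a)$ lies in $\{0\}\cup[\Delta_{\min},L]$. Moreover, for every policy $\pi$,*

$$(V_1^*-V_1^\pi)(s_1)\le\mathbb E_\pi\sum_{h\in[H]}g_h(s_h,a_h).$$

*Proof.* We have $0\le g_h\le L$. Also, $\Delta_h(s,a;\tau)$ equals $g_h(s,a)$ times the factor $e^{\beta R(\tau)}/m^{h-1}\in(0,1]$. This proves the first claim.

For $a=\pi_h(s)$, equation (4), $\gamma\le1$ and $v^*_{h+1}\ge v^\pi_{h+1}$ give

$$(v_h^*-v_h^\pi)(s)\le g_h(s,a)+[P_h(v^*_{h+1}-v^\pi_{h+1})](s,a).$$

Iterate over $h$ and use $u_1'\ge1$. ∎

### 4.2 The Hinge Inequality

Define

$$\varepsilon=\frac{\Delta_{\min}}{2H},\qquad \varphi_h(x)=\big(x-(H+1-h)\varepsilon\big)_+\quad\text{for }h\in[H+1].$$

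**Fact 2.** *Let $h\in[H]$, $y\ge0$, $g\in\{0\}\cup[\Delta_{\min},\infty)$ and $\eta\in\mathbb R$, and let $Y$ be a bounded random variable. If $y+g\le\eta+\mathbb EY$, then*

$$\varphi_h(y)+\frac g2\le(\eta-\varepsilon)_++\mathbb E\,\varphi_{h+1}(Y).$$

*Proof.* We claim that

$$\varphi_h(y)+\frac g2\;\le\;\varphi_h(y+g)\;\le\;(\eta-\varepsilon)_++\varphi_{h+1}(\mathbb EY)\;\le\;(\eta-\varepsilon)_++\mathbb E\,\varphi_{h+1}(Y).$$

The first step is trivial if $g=0$. Otherwise $H\varepsilon\le g/2$, so $\varphi_h(y+g)\ge y+g/2\ge\varphi_h(y)+g/2$. The second step uses the hypothesis and $(x+x')_+\le x_++x'_+$. The third is Jensen's inequality. ∎

## 5 Algorithms

Both algorithms come from Fei et al. (2021). Each keeps a table $W_h(s,a)$, initially equal to $C_h:=e^{\beta(H-h+1)}$, and sets

$$Q_h(s,a)=\frac1\beta\log\Pi_h(W_h(s,a)),\qquad V_h(s)=\max_aQ_h(s,a),\qquad V_{H+1}=0.$$

The truncation is $\Pi_h(x)=\min\{x,C_h\}$ for $\beta>0$ and $\Pi_h(x)=\max\{x,C_h\}$ for $\beta<0$. A superscript $k$ marks the tables used to act in episode $k$. The policy $\pi^k$ is greedy for $Q^k$, with ties broken arbitrarily.

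The signed bonus is

$$b_{h,t}=c\,(C_h-1)\sqrt{d\vartheta/t},\qquad d=\begin{cases}S&\text{for RSVI2},\\ H&\text{for RSQ2}.\end{cases}$$

For the universal constant $c$, any value $c\ge2$ suffices.

**Algorithm 1 (RSVI2).** Before each episode, go through $h=H,\dots,1$. For each pair $(s,a)$ visited $t\ge1$ times at step $h$, with observed successors $x_1,\dots,x_t$, set

$$W_h(s,a)\leftarrow\frac1t\sum_{i\in[t]}e^{\beta[r_h(s,a)+V_{h+1}(x_i)]}+b_{h,t}.$$

**Algorithm 2 (RSQ2).** Let $\alpha_t=\frac{H+1}{H+t}$. On the $t$-th visit to $(s,a)$ at step $h$, with observed successor $x_t$, set

$$W_h(s,a)\leftarrow(1-\alpha_t)W_h(s,a)+\alpha_t\big(e^{\beta[r_h(s,a)+V_{h+1}(x_t)]}+b_{h,t}\big).$$

Algorithm 1 is the published algorithm. The published pseudocode of RSQ2 differs from Algorithm 2 in two places:

- **(P1)** For $\beta<0$, it starts from $Q_h=V_h=0$.
- **(P2)** It stores the truncated value, so that $\Pi_h(W_h(s,a))$ replaces $W_h(s,a)$ on the right of the update.

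The analysis of Fei and Xu (2022) relies on optimism, which each of these choices destroys. Algorithm 2 follows Jin et al. (2018) on both points. The next result, proved in Appendix B.2, shows that neither correction can be dropped.

**Proposition 1.** *Fix any $c>0$ and let $\delta=1/10$. The RSQ2 bound in (1) fails under (P1), and it fails under (P2).*

## 6 Main Results

### 6.1 Regret Upper Bounds

**Theorem 1.** *For every $\beta\ne0$ and $\delta\in(0,1]$, with probability at least $1-\delta$, Algorithm 1 satisfies*

$$\mathcal R(K)\le550\,c^2\,\frac{(e^{|\beta|H}-1)^2H^2S^2A}{\beta^2\Delta_{\min}}\log(2HSAK/\delta).$$

*With $\delta=1/(HK)$, it satisfies $\mathbb E\,\mathcal R(K)\lesssim L^2H^2S^2A\log(HSAK)/\Delta_{\min}$.*

**Theorem 2.** *For every $\beta\ne0$ and $\delta\in(0,1]$, with probability at least $1-\delta$, Algorithm 2 satisfies*

$$\mathcal R(K)\le550\,c^2\,\frac{(e^{|\beta|H}-1)^2H^3SA}{\beta^2\Delta_{\min}}\log(2HSAK/\delta).$$

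*With $\delta=1/(HK)$, it satisfies $\mathbb E\,\mathcal R(K)\lesssim L^2H^3SA\log(HSAK)/\Delta_{\min}$.*

Appendix A proves both theorems together. Since $A\ge2$, they imply (1) for all values of the parameters. They also imply the expectation bounds of Fei and Xu (2022), whose proof makes the same choice of $\delta$.

**Corollary 1.** *If $|\beta|\le1/H$, then with probability at least $1-\delta$ the regret is $O(H^4S^2A\vartheta/\Delta_{\min})$ for Algorithm 1 and $O(H^5SA\vartheta/\Delta_{\min})$ for Algorithm 2.*

*Proof.* On $[0,1]$ we have $e^x-1\le2x$, so $L\le2H$. ∎

**Comparison with existing works.** The counting argument of Fei and Xu (2022) treats the gaps at each step $h$ separately and charges them to the bonuses at step $h$ and later. A bonus can thus be charged $H$ times. Fact 2 keeps the gap and the error in the same inequality, so each width is charged once. This accounts for the saved factor of $H$. The risk-neutral Q-learning bound of Yang et al. (2021), which is also proved by counting, has $H^6$ where Corollary 1 has $H^5$.

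### 6.2 Regret Lower Bounds

**Theorem 3.** *Let $H\ge2$, $D=e^{|\beta|(H-1)}$ and $\ell=(D-1)/|\beta|$. Let $0<p\le\min\{1/4,1/D\}$ and $0<\Delta\le p\ell/4$. For every algorithm and every $K$, there is an MDP with $\Delta_{\min}=\Delta$ on which*

$$\mathbb E\,\mathcal R(K)\ge\frac{K\Delta}{12}\exp\Big(-\frac{8K\Delta^2}{p\ell^2}\Big).$$

*In particular, $\mathbb E\,\mathcal R(K)\gtrsim p\ell^2/\Delta$ when $K\asymp p\ell^2/\Delta^2$.*

The proof is in Appendix B.1. Two choices of $p$ give the two regimes of Fei and Xu (2022):

- If $D\ge4$, take $p=1/D$. Every $\Delta\le1/(8|\beta|)$ is then allowed, and $p\ell^2\asymp(D-1)/\beta^2$.
- If $D\le H$ and $H\ge8$, take $p=1/H$. Every $\Delta\le\ell/(4H)$ is then allowed, and $p\ell^2\ge(H-1)^2/H\gtrsim H$.

### 6.3 A Unified Framework

Define the estimation errors and the confidence widths by

$$y_h^k=v_h^k-v_h^*,\qquad \eta_t=\min\Big\{L,\frac B{\sqrt{t+1}}\Big\},\qquad B=5cL\sqrt{d\vartheta}.$$

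Note that $\eta_0=L$. Let $\alpha_t^i=\alpha_i\prod_{j=i+1}^t(1-\alpha_j)$, so that $\sum_{i\in[t]}\alpha_t^i=1$ for $t\ge1$. For a given $(h,s,a)$, let $k_i$ be the episode of its $i$-th visit and let $x_i=s_{h+1}^{k_i}$.

The first lemma supplies the hypothesis of Fact 2.

**Lemma 1.** *For either algorithm, there is an event $\mathcal G$ of probability at least $1-\delta/2$ on which the following holds for all $k,h,s$. We have $y_h^k(s)\ge0$ and, with $a=\pi_h^k(s)$ and $t=N_h^k(s,a)$,*

$$y_h^k(s)+g_h(s,a)\le\eta_t+\bar y,\qquad
\bar y:=\begin{cases}[P_hy_{h+1}^k](s,a)&\text{for Algorithm 1},\\[1ex] \sum_{i\in[t]}\alpha_t^i\,y_{h+1}^{k_i}(x_i)&\text{for Algorithm 2}.\end{cases}\tag{5}$$

The second lemma results from summing the conclusion of Fact 2. Write

$$g_h^k=g_h(s_h^k,a_h^k),\qquad z_h^k=\big(\eta_{N_h^k(s_h^k,a_h^k)}-\varepsilon\big)_+,$$

and let $\Gamma_k=\sum_hg_h^k$ and $Z_k=\sum_hz_h^k$. Both sums lie in $[0,HL]$.

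**Lemma 2.** *On $\mathcal G$, Algorithm 1 satisfies $\mathbb E_k\Gamma_k\le2\,\mathbb E_kZ_k$ for every $k$, and Algorithm 2 satisfies $\sum_k\Gamma_k\le2e\sum_kZ_k$.*

The total $\sum_kZ_k$ is bounded deterministically. Each triple $(h,s,a)$ is visited at most once with a given count $t$, so

$$\sum_{k\in[K]}Z_k\le HSA\int_0^\infty\Big(\frac B{\sqrt x}-\varepsilon\Big)_+dx=\frac{HSAB^2}{\varepsilon}=\frac{50c^2L^2H^2SA\,d\vartheta}{\Delta_{\min}}=:\Lambda.\tag{6}$$

By Fact 1, $\mathcal R(K)\le\sum_k\mathbb E_k\Gamma_k$. It therefore remains only to compare a nonnegative sum with the sum of its conditional expectations.

## 7 Conclusion

After a change of scale, the gap-dependent regret bounds for RSVI2 and the corrected RSQ2 follow from optimism, Jensen's inequality and a telescoping sum. The argument also saves a factor of the horizon. It does not close the exponential difference in $|\beta|H$ between the upper and lower bounds.

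## Appendix A. Proofs of Upper Bounds

### A.1 Proof of Lemma 1

For each $(h,s,a)$, draw in advance an independent list $x_1,\dots,x_K$ of i.i.d. samples from $P=P_h(\cdot\mid s,a)$, and use $x_i$ as the successor at the $i$-th visit. This does not change the law of the interaction.

**Rescaled updates.** Fix $(k,h,s,a)$ with $t=N_h^k(s,a)\ge1$. Here $a$ need not be greedy, and we define $\bar y$ by the formula in (5). Put

$$r=r_h(s,a),\qquad w=\psi_\beta m^{h-1}\big(W_h^k(s,a)-1\big),\qquad \bar b_i=\psi_\beta m^{h-1}b_{h,i}=cL_h\sqrt{d\vartheta/i}.$$

For both signs of $\beta$ we have $q_h^k(s,a)=\min\{w,L_h\}$, where

$$w=\begin{cases}\frac1t\sum_{i\in[t]}u_h\big(r+V_{h+1}^k(x_i)\big)+\bar b_t&\text{for Algorithm 1},\\[1ex] \sum_{i\in[t]}\alpha_t^i\big[u_h\big(r+V_{h+1}^{k_i}(x_i)\big)+\bar b_i\big]&\text{for Algorithm 2}.\end{cases}$$

The second line uses $\alpha_1=1$. Unvisited pairs have $q_h^k=L_h$. Backward induction on $h$ shows that $w\ge0$ and $V_h^k\in[0,H-h+1]$.

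**Concentration.** We construct $\mathcal G$ so that, on it,

$$w-q_h^*(s,a)=\gamma\,\bar y+\rho\qquad\text{with }0\le\rho\le3\bar b_t.\tag{7}$$

*Algorithm 1.* Let $\widehat P_t$ be the empirical law of $x_1,\dots,x_t$, and let $f=u_h(r+V^k_{h+1})$, which takes values in $[0,L_h]$. By (3) and (4),

$$\rho=(\widehat P_t-P)f+\bar b_t.$$

As in Weissman et al. (2003), apply Hoeffding's inequality (Lemma 3) to every $U\subseteq\mathcal S$. For fixed $(h,s,a,t)$, this gives $\max_U|\widehat P_t(U)-P(U)|\le c\sqrt{S\vartheta/t}$, except with probability at most $2^{S+1}e^{-2c^2S\vartheta}\le e^{-\vartheta}$. Writing $f=\int_0^{L_h}\mathbb I\{f>z\}\,dz$, we get $|(\widehat P_t-P)f|\le\bar b_t$ simultaneously for all $f$ with values in $[0,L_h]$.

*Algorithm 2.* Let $f=u_h(r+V^*_{h+1})$, a deterministic function with values in $[0,L_h]$. By (3) and (4),

$$\rho=\sum_{i\in[t]}\alpha_t^i\big(f(x_i)-Pf\big)+\sum_{i\in[t]}\alpha_t^i\,\bar b_i.$$

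By Lemma 4(a), the second sum lies in $[\bar b_t,2\bar b_t]$. For fixed $(h,s,a,t)$, Lemmas 3 and 4(b) bound the absolute value of the first sum by $\bar b_t$, except with probability at most $2e^{-c^2\vartheta}\le e^{-\vartheta}$.

In either case, let $\mathcal G$ be the event that no exception occurs for any $(h,s,a)$ and any $t\in[K]$. Its complement has probability at most $HSAKe^{-\vartheta}=\delta/2$, and (7) holds on $\mathcal G$.

**Optimism.** We have $y_{H+1}^k=0$. Suppose that $y_{h+1}^k\ge0$ for all $k$. Then $\bar y\ge0$, so (7) gives $w\ge q_h^*(s,a)$. Since also $L_h\ge q_h^*$, we get $q_h^k\ge q_h^*$ at all pairs, visited or not. Hence $y_h^k\ge0$ for all $k$.

Finally, for the greedy action $a$,

$$y_h^k(s)+g_h(s,a)=q_h^k(s,a)-q_h^*(s,a)\le L.$$

This proves (5) for $t=0$. For $t\ge1$, equation (7) bounds the same quantity by $\bar y+3\bar b_t\le\bar y+B/\sqrt{t+1}$. As $\bar y\ge0$, the two bounds together give (5). ∎

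### A.2 Proof of Lemma 2

Work on $\mathcal G$. In (5), $\bar y$ is the mean of a random variable $Y$, where we take $Y=0$ if the sum is empty. Thus Fact 2 applies.

**Algorithm 1.** For every $s$, with $a=\pi_h^k(s)$,

$$\varphi_h(y_h^k(s))+\tfrac12g_h(s,a)\le\big(\eta_{N_h^k(s,a)}-\varepsilon\big)_++\big[P_h\varphi_{h+1}(y_{h+1}^k)\big](s,a).$$

This is an inequality between functions of $s$ that are fixed at the start of episode $k$. Integrate it against the law of $s_h$ under $\pi^k$, and sum over $h$. The $\varphi$ terms telescope. Since $\varphi_1\ge0$ and $y_{H+1}^k=0$, we obtain $\frac12\mathbb E_k\Gamma_k\le\mathbb E_kZ_k$.

**Algorithm 2.** At the visited pair $(s_h^k,a_h^k)$,

$$\varphi_h(y_h^k(s_h^k))+\tfrac12g_h^k\le z_h^k+\sum_{i\in[t]}\alpha_t^i\,\varphi_{h+1}\big(y_{h+1}^{k_i}(s_{h+1}^{k_i})\big).$$

Sum over $k$, and let $\Phi_h=\sum_k\varphi_h(y_h^k(s_h^k))$. The episode containing the $i$-th visit to a pair appears on the right at most once for each $t\ge i$, with weight $\alpha_t^i$. Lemma 4(c) therefore gives

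$$\Phi_h+\tfrac12\sum_kg_h^k\le\sum_kz_h^k+(1+1/H)\,\Phi_{h+1}.$$

Multiply by $(1+1/H)^{h-1}\in[1,e]$ and sum over $h$. The $\Phi$ terms telescope, with $\Phi_1\ge0$ and $\Phi_{H+1}=0$. This leaves $\frac12\sum_k\Gamma_k\le e\sum_kZ_k$. ∎

### A.3 Proof of Theorems 1 and 2

**High-probability regret bound.** Apply Lemma 5 with $X_k=Z_k$ for Algorithm 1 and with $X_k=\Gamma_k$ for Algorithm 2, and intersect its event with $\mathcal G$. By Fact 1, Lemma 2 and (6), with probability at least $1-\delta$,

$$\mathcal R(K)\le\sum_k\mathbb E_k\Gamma_k\le
\begin{cases}2\sum_k\mathbb E_kZ_k\le4\Lambda+4HL\vartheta&\text{for Algorithm 1},\\[1ex] 2\sum_k\Gamma_k+2HL\vartheta\le4e\Lambda+2HL\vartheta&\text{for Algorithm 2}.\end{cases}$$

Since $\Delta_{\min}\le L$ and $c\ge2$, we have $HL\vartheta\le\Lambda/200$. Both bounds are therefore at most $11\Lambda$. This is Theorem 1 for $d=S$ and Theorem 2 for $d=H$.

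**Expected regret bound.** The regret never exceeds $HK$. With $\delta=1/(HK)$, it follows that $\mathbb E\,\mathcal R(K)\le11\Lambda+1\le12\Lambda$. For this choice, $\vartheta\le3\log(HSAK)$. ∎

## Appendix B. Lower Bounds

This appendix is not used in the proof of Theorems 1 and 2.

### B.1 Proof of Theorem 3

We use the two-armed construction of Fei and Xu (2022), with the first reward adjusted so that the gap is exactly $\Delta$ for both signs of $\beta$. The first action leads to one of two absorbing states, called *rare* and *common*. Later actions have no effect.

- If $\beta>0$, the first step pays $0$. Each later step pays $1$ in the rare state and $0$ in the common state.
- If $\beta<0$, the first step pays $1$. Each later step pays $0$ in the rare state and $1$ in the common state.

Let $\xi=\Delta/\ell\le p/4$. In the two instances $\mathcal M_\pm$, action 1 reaches the rare state with probability $p$, and action 2 reaches it with probability $p\pm\xi$. An action with probability $p'$ satisfies

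$$\psi_\beta\,e^{\beta Q_1^*}=\frac{1+p'(D-1)}\beta.$$

Thus the two instances have opposite optimal actions, and both have $\Delta_{\min}=\xi\ell=\Delta$. By the mean value theorem for the logarithm, a wrong first action costs at least

$$\frac{\xi\ell}{1+(p+\xi)(D-1)}\ge\frac\Delta3.$$

Let $\mathbb P_\pm$ be the laws of the interaction. The chain rule for relative entropy and the bound $\mathrm{KL}(\mathrm{Ber}(x)\|\mathrm{Ber}(x'))\le(x-x')^2/(x'(1-x'))$ give

$$\mathrm{KL}(\mathbb P_+\|\mathbb P_-)\le\frac{4K\xi^2}{(p-\xi)(1-p+\xi)}\le\frac{8K\xi^2}p.$$

The Bretagnolle–Huber inequality states that $\mathbb P_+(E)+\mathbb P_-(E^c)\ge\frac12e^{-\mathrm{KL}(\mathbb P_+\|\mathbb P_-)}$ for every event $E$ (Lattimore and Szepesvári, 2020, Theorem 14.2). Apply it to the event that $a_1^k$ is wrong for $\mathcal M_+$, and sum over $k$. The two expected regrets add up to at least $\frac{K\Delta}6e^{-8K\xi^2/p}$, so one of them is at least half of this. ∎

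### B.2 Proof of Proposition 1

**Under (P1).** Take $\beta=-1$, $S=H=1$, and two actions with rewards $1/2$ and $1$. For one of the two labelings, the first action played is the worse one with probability at least $1/2$. Its estimate then stays at least $1/2$, while the other estimate stays at $0$. The regret is $K/2$, whereas (1) asserts $O(\log K)$ with probability at least $9/10$.

**Under (P2).** Take $\beta=\log2$, $H=3$, $\mathcal S=\{0,1\}$, $\mathcal A=\{a^*,a'\}$ and $K=n^3$, where $n$ is a large multiple of $4$. Then $\vartheta=O(\log n)$. The MDP is as follows.

- Step 1 pays $0$ and leads to a uniformly random state.
- At step 2, state $0$ pays $0$ and leads to state $0$.
- At step 2 in state $1$, action $a^*$ pays $1$ and leads to state $0$ with probability $1/n$, and otherwise to state $1$. Action $a'$ pays $\log_2(2-2/n)$ and leads to state $1$.
- At step 3, the reward equals the state.

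The only choice that matters is at step 2 in state $1$, where

$$2^{Q_2^*(1,a^*)}=4-2/n,\qquad 2^{Q_2^*(1,a')}=4-4/n.$$

Hence $\Delta_{\min}=2/(n\log2)$, and (1) asserts regret $O(n\log n)$ with probability at least $9/10$.

Write $G_h=\Pi_h(W_h)$ for the stored values. Both entries $G_3(1,\cdot)$ always equal $2$, so $G_2(1,a')\ge4-4/n$ at all times.

After $t$ updates, either entry $G_3(0,\cdot)$ equals $F(t)$, where $F(0)=2$ and

$$F(t)=\min\big\{2,\ (1-\alpha_t)F(t-1)+\alpha_t(1+b_{3,t})\big\}.$$

By induction $F(t)\ge\min\{2,1+b_{3,t}\}$, so $F$ is nonincreasing. Lemma 4(a) gives $F(t)\le1+2b_{3,t}$, so $F(t_0)\le5/4$ for some $t_0=O(\log n)$. While the larger entry exceeds $5/4$, the greedy action has been updated fewer than $t_0$ times. Therefore $2^{V_3(0)}\le5/4$ forever after $2t_0$ visits to state $0$ at step 3.

Using the pre-drawn lists of Appendix A.1, consider three events:

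1. The successor list of $(h,s,a)=(2,1,a^*)$ contains a $0$ at some position $T\in(n/4,n/2]$.
2. At least $2t_0$ of the first $n/4$ episodes have $s_2=0$.
3. At least $K/3$ episodes have $s_2=1$.

The first has probability at least $1-e^{-1/4}>0.22$. The probabilities of the other two tend to $1$. For large $n$, all three hold with probability at least $1/5$.

Suppose they hold. If $(2,1,a^*)$ is visited a $T$-th time, this happens after episode $n/4$. For large $n$ we have $b_{2,T}\le1/2$ and $\alpha_T=4/(T+3)>4/n$. That update therefore yields

$$G_2(1,a^*)\le4(1-\alpha_T)+\alpha_T\Big(\frac52+\frac12\Big)=4-\alpha_T<4-\frac4n.$$

From then on, $a^*$ is never chosen there. So $a'$ is chosen there in at least $K/3-n/2$ episodes. Each of these has regret

$$\log_2\frac{5/2-1/n}{5/2-2/n}\ge\frac1{2n}.$$

Thus $\mathcal R(K)\ge n^2/7$ with probability at least $1/5$ for all large $n$, which contradicts (1). ∎

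## Appendix C. Auxiliary Lemmas

**Lemma 3** (Hoeffding, 1963). *If $X_1,\dots,X_t\in[0,M]$ are independent and $\lambda_1,\dots,\lambda_t>0$ are constants, then for $x>0$,*

$$\mathbb P\Big(\Big|\sum_i\lambda_i(X_i-\mathbb EX_i)\Big|>x\Big)\le2\exp\Big(-\frac{2x^2}{M^2\sum_i\lambda_i^2}\Big).$$

**Lemma 4** (Jin et al., 2018, Lemma 4.1). *The weights $\alpha_t^i$, $1\le i\le t$, satisfy*

$$\text{(a)}\ \ \frac1{\sqrt t}\le\sum_{i\in[t]}\frac{\alpha_t^i}{\sqrt i}\le\frac2{\sqrt t},\qquad\text{(b)}\ \ \sum_{i\in[t]}(\alpha_t^i)^2\le\frac{2H}t,\qquad\text{(c)}\ \ \sum_{t\ge i}\alpha_t^i\le1+\frac1H.$$

*Proof.* The weights sum to $1$ over $i\in[t]$, which gives the lower bound in (a). They increase in $i$, because $\alpha_t^{i+1}/\alpha_t^i=(H+i)/i$. The weighted average of the decreasing sequence $i^{-1/2}$ is therefore at most its uniform average, which is at most $2/\sqrt t$.

The largest weight is $\alpha_t\le2H/t$, which gives (b).

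For (c), sum the identity $H\alpha_t^i=(H+t)\alpha_t^i-(H+t+1)\alpha_{t+1}^i$ over $t\ge i$, and use $(H+i)\alpha_i^i=H+1$. ∎

The last lemma is a standard Chernoff bound for adapted sequences.

**Lemma 5.** *Let $X_k\in[0,HL]$ be determined by the first $k$ episodes. With probability at least $1-\delta/2$,*

$$\sum_{k\in[K]}\mathbb E_kX_k\le2\sum_{k\in[K]}X_k+2HL\vartheta.$$

*Proof.* Put $\bar X_k=X_k/(HL)$. Since $e^{-x}\le1-x/2$ on $[0,1]$, we have $\mathbb E_ke^{-\bar X_k}\le\exp(-\frac12\mathbb E_k\bar X_k)$. Conditioning successively gives

$$\mathbb E\exp\Big(\sum_k\big(\tfrac12\mathbb E_k\bar X_k-\bar X_k\big)\Big)\le1.$$

By Markov's inequality, the exponent exceeds $\vartheta$ with probability at most $e^{-\vartheta}\le\delta/2$. ∎
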